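# Sharp Bias Bounds for Spatial Regression with PDE Penalization in High Contrast Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a field from $n$ pointwise observations when the field satisfies a known diffusion-transport-reaction equation, with Dirichlet conditions, up to an unknown forcing term in the unit ball of $L^2$. The parameters are only measurable, the diffusion is bounded below by one, the transport has nonpositive divergence, and the reaction is nonnegative. For quasi-uniform locations we determine, up to constant factors, the smallest $L^2$ bias that an estimator can guarantee under the least favorable operator of a given size. In two dimensions it does not depend on the bounds for diffusion and transport, and it is logarithmic in the reaction. In three dimensions it is logarithmic in the diffusion contrast and grows almost as the square root of the reaction. The lower bounds hold for all locations and all estimators. For pure diffusion and periodic locations in three dimensions we also find the exact leading constant, when the contrast diverges and its logarithm is $o(n^{2/3})$. The constant is determined by the length of the Steiner network of the locations.

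**Key words.** nonparametric regression, PDE penalization, high contrast, minimax lower bounds, Steiner problem

**AMS subject classifications.** 62G08, 62C20, 65D07, 35J15, 49Q10

## 1. Introduction

This work concerns how the accuracy of spatial regression with PDE penalization (SR-PDE) depends on the equation that is penalized. The method, introduced in [2, 3], estimates a field $f_0$ by least squares with the penalty $\lambda\|Lf-u\|_{L^2}^2$, where $L$ is a known diffusion-transport-reaction operator. In porous media, composites, and tissues the parameters of $L$ may vary over many orders of magnitude.

Azzimonti, Nobile, Sangalli, and Secchi [2, Lemma 1] bound the squared bias by $4\lambda\|Lf_0-u\|_{L^2}^2$ in the norm induced by the penalized functional. The constant does not involve $L$, but the norm does. Their analysis requires $H^2$-regularity, and their concluding section excludes discontinuous parameters. We ask how far their bound can be upgraded to an $L^2$ bound that is uniform in the operator.

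Let $H=n^{-1/d}$ be the typical spacing of the locations. We consider Dirichlet problems with measurable parameters such that
$$\mathbf I\le\mathbf K\le\Lambda\mathbf I,\qquad H|\mathbf b|\le\Lambda,\qquad \operatorname{div}\mathbf b\le0,\qquad 0\le H^2c\le M,$$
where $\Lambda,M\ge e$, and fields with $\|Lf_0-u\|_{L^2}\le1$. For quasi-uniform locations we prove that the minimax bias under the least favorable operator is of exact order $\min\{1,H^2\omega\}$, where
$$\omega=\log M\quad(d=2),\qquad\qquad \omega=\log\Lambda+\frac{\sqrt M}{\log M}\quad(d=3).\tag{1.1}$$
SR-PDE attains this bias as $\lambda\to0$. The lower bound holds for arbitrary locations and for every estimator, including the finite element estimators of [2] on any mesh and of any degree. It comes from media, chosen according to the locations, that hide a field from all the sensors.

For pure diffusion and periodic locations in three dimensions we identify an asymptotically worst medium, in the regime $1\ll\log\Lambda\ll n^{2/3}$. It encloses each sensor in a small conducting shell and joins the shells by thin wires along a shortest network. We prove that no other diffusion tensor, isotropic or not, is worse to leading order.

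The consistency of SR-PDE for a fixed regular operator is studied in [1], and minimax rates for fixed operators and random locations are obtained in [8]. The closest earlier work is that of Owhadi, Zhang, and Berlyand [13]. They prove that interpolation with a measurable diffusion tensor is well-posed and has the optimal order in $H$. Their constant comes from a compactness argument, so its dependence on the contrast is not quantified. We follow their passage from a local to a global inequality. Chen and Hou [7] obtain contrast-free bounds for averages over cubes, which diverge as the cubes shrink to points.

Our local estimate uses the idea of Bella and Schäffner [4, 5] of letting a cutoff vary only on favorable spheres. In three dimensions their estimates lose an arbitrarily small power of the contrast, whereas we need the exact logarithm. The capacitary effects of thin conducting fibers and of small absorbers are classical in homogenization [6, 15]. Here they are combined with a shielding construction that makes the observations vanish exactly.

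Section 2 describes the model, and section 3 establishes its well-posedness. Sections 4 and 5 prove the upper and the lower bounds. Section 6 derives the exact constant, section 7 treats areal data, and section 8 lists what remains open.

## 2. Field estimator for pointwise data

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. We observe
$$z_i=f_0(\mathbf p_i)+\epsilon_i,\qquad i=1,\dots,n,$$
at fixed locations $\mathbf p_i\in\Omega$. The errors are independent, with zero mean and variance $\sigma^2\ge0$, and their law does not depend on $f_0$. The field satisfies $Lf_0=u+g_0$ in $\Omega$ and $f_0=\gamma$ on $\partial\Omega$, where
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf.$$
The operator, $u\in L^2(\Omega)$, and $\gamma\in H^{1/2}(\partial\Omega)$ are known, while $g_0\in L^2(\Omega)$ is not. We set $H=n^{-1/d}$ and fix $\Lambda,M\ge e$.

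**Assumption 1.** The parameters are measurable, $\mathbf K$ is symmetric, $\mathbf I\le\mathbf K\le\Lambda\mathbf I$, $H|\mathbf b|\le\Lambda$, $0\le H^2c\le M$, and $\operatorname{div}\mathbf b\le0$ in the sense of distributions.

We denote this class of operators by $\mathcal L(\Lambda,M)$. It allows, in particular, incompressible flows. Norms without a subscript are $L^2$-norms, and $\|v\|_n^2=n^{-1}\sum_iv(\mathbf p_i)^2$.

Since $H^2$-regularity may fail, we work in
$$V_\gamma=\{v\in H^1(\Omega):Lv\in L^2(\Omega),\ v=\gamma\text{ on }\partial\Omega\}.$$
By the De Giorgi–Nash theorem [10, Theorem 8.24], an $H^1$ function with $Lv\in L^2$ is continuous in the interior when $d\le3$. The following problem is thus meaningful for $\lambda>0$.

**Problem 1.** Find $\hat f\in V_\gamma$ minimizing
$$J(f)=\frac1n\sum_{i=1}^n(f(\mathbf p_i)-z_i)^2+\lambda\|Lf-u\|^2.$$

Our main object is the size of the largest field that the data do not detect,
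$$\mathcal E(L)=\sup\{\|v\|:v\in V_0,\ \|Lv\|\le1,\ v(\mathbf p_1)=\dots=v(\mathbf p_n)=0\}.\tag{2.1}$$
The upper bounds of section 4 require quasi-uniform locations.

**Assumption 2.** For some $\kappa\ge1$, the balls $B(\mathbf p_i,H/\kappa)$ are disjoint and contained in $\Omega$, and the balls $B(\mathbf p_i,\kappa H)$ cover $\Omega$.

We often measure lengths in units of some $\ell$. The parameters then become $\mathbf K$, $\ell\mathbf b$, $\ell^2c$, and $\mathcal E(L)$ is divided by $\ell^2$. Constants $C$ never depend on $L$, $\Lambda$, $M$, $n$, $\lambda$, or $\sigma$.

## 3. Well-posedness analysis

Let $L_0=L-c$, and let $a$ and $a_0$ be the bilinear forms of $L$ and $L_0$. The condition on the transport means that $\int\mathbf b\cdot\nabla\Phi\ge0$ for every nonnegative $\Phi\in W_0^{1,1}$. Hence, if $k\ge0$ and $(v-k)_+\in H_0^1(D)$ for an open set $D\subset\Omega$, then
$$a(v,(v-k)_+)\ge a_0(v,(v-k)_+)\ge\|\nabla(v-k)_+\|^2,\tag{3.1}$$
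with integrals over $D$. This gives the maximum principle for $L$ and $L_0$. Likewise $a(v,v)\ge\|\nabla v\|^2$ on $H^1_0(D)$, so Dirichlet problems are uniquely solvable. We also use the standard fact that $L_0v\le f$, with $f\in L^2$, implies $L_0v_+\le f\,\mathbb 1_{\{v>0\}}$.

The first lemma is a classical level set argument [11].

**Lemma 1.** *Let $y\in H_0^1(D)$, $A_k=\{y>k\}$, and $k_0\ge0$. Suppose that $\|\nabla(y-k)_+\|\le N|A_k|^\theta$ for all $k\ge k_0$, where $q=\theta+1/d-1/2>0$. Then $y\le k_0+CN|A_{k_0}|^q$, with $C$ depending only on $d$ and $\theta$.*

*Proof.* Let $Y(k)=\int(y-k)_+$, so that $Y'(k)=-|A_k|$ almost everywhere. The Hölder inequality and the embedding $W^{1,1}_0\subset L^{d/(d-1)}$ give $Y(k)\le CN|A_k|^{1+q}$. As long as $Y>0$, the function $Y^{q/(1+q)}$ therefore decreases at a rate of at least $C^{-1}N^{-1/(1+q)}$. It vanishes no later than
$$k_0+CN^{1/(1+q)}Y(k_0)^{q/(1+q)}\le k_0+CN|A_{k_0}|^q.\qquad\blacksquare$$

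**Lemma 2.** *Under Assumption 1, if $v\in H_0^1(D)$ and $Lv\in L^2(D)$, then*
$$\|\nabla v\|^2\le\|v\|\,\|Lv\|,\qquad\|v\|_{L^\infty}\le C\|v\|^{1-d/4}\|Lv\|^{d/4},\tag{3.2}$$
*with $C$ depending only on $d$.*

*Proof.* The first bound follows from coercivity. For the second, combine (3.1) with the Faber–Krahn inequality $\|(v-k)_+\|\le C|A_k|^{1/d}\|\nabla(v-k)_+\|$. Lemma 1 applies with $\theta=1/d$ and $N=C\|Lv\|$. Since $|A_k|\le\|v\|^2/k^2$, we get
$$v\le k+C\|Lv\|(\|v\|/k)^{4/d-1}\qquad\forall k>0.$$
Choose $k=\|v\|^{1-d/4}\|Lv\|^{d/4}$, and repeat the argument for $-v$. ■

It follows that $V_0$ is a Hilbert space with the norm $\|v\|_J^2=\|v\|_n^2+\lambda\|Lv\|^2$. Point evaluations are continuous on it, and it is compactly embedded in $L^2(\Omega)$. The next theorem combines the bias estimate of [2] with the basic principle of optimal recovery [12].

**Theorem 1.** *Under Assumption 1, Problem 1 has a unique solution, and*
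$$\|\mathbb E[\hat f]-f_0\|_J^2\le\lambda\|g_0\|^2.\tag{3.3}$$
*Every estimator $\tilde f$ with finite expectation, possibly depending on $L$, $u$, and $\gamma$, satisfies*
$$\sup_{\|g_0\|\le1}\|\mathbb E[\tilde f]-f_0\|\ge\mathcal E(L).\tag{3.4}$$
*For $\tilde f=\hat f$ the left-hand side tends to $\mathcal E(L)$ as $\lambda\to0$.*

*Proof.* Let $f_*\in V_\gamma$ solve $Lf_*=u$. The minimizer is characterized by
$$(\hat f-f_*,v)_J=\frac1n\sum_i(z_i-f_*(\mathbf p_i))v(\mathbf p_i)\qquad\forall v\in V_0,\tag{3.5}$$
which has a unique solution by the Riesz theorem. Taking expectations gives $(\mathbb E[\hat f]-f_0,v)_J=-\lambda\int g_0Lv$, whence (3.3).

If $v$ is admissible in (2.1), the fields $f_*\pm v$ generate data with the same law. The bias is at least $\|v\|$ for one of them, which proves (3.4).

Finally, let $v_j$ be biases of $\hat f$ corresponding to $\lambda_j\to0$ and to forcing terms $g_{0,j}$ in the unit ball. By (3.3), $\|Lv_j\|\le1$ and $\|v_j\|_n\to0$. Every subsequence has a further subsequence converging weakly in $V_0$, and strongly in $L^2$, to a function admissible in (2.1). ■

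## 4. Bias and variance of the estimator

In the two lemmas below, $B$ is the unit ball and $B'$ is the concentric ball of radius $1/2$. The parameters satisfy the bounds of Assumption 1 on $B$ with $H=1$.

We use the following consequence of the Trudinger inequality [17]. On a disk or a two dimensional sphere of radius between $1/2$ and $1$, the set $\{|w|>1/4\}$ has area at most
$$C\exp\big(-1/(C\|w\|_{H^1}^2)\big).\tag{4.1}$$

**Lemma 3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $w\in H^1(B)\cap C(B)$ satisfy $w\ge0$, $L_0w\le M$, and*
$$\|w\|_{H^1(B)}^2\le\delta_0\quad(d=2),\qquad\|w\|^2_{H^1(B)}\le\frac{\delta_0}{\log(\Lambda M)}\quad(d=3).$$
*Then $w\le1/2$ on $\{|\mathbf x|=R\}$ for some $R\in(1/2,1)$.*

*Proof.* Put $E=\|w\|_{H^1(B)}^2$. If $d=2$, on some circle with radius in $(1/2,1)$ the squared $H^1$-norm of $w$ is at most $2E$. The one dimensional Sobolev inequality gives the claim.

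Let $d=3$. Divide $(1/2,1)$ into $\lceil C_1M^2\rceil$ intervals of equal length $\tau$, with $C_1$ to be chosen. For one of them, say $I$, the squared $H^1$-norm of $w$ on $A=\{|\mathbf x|\in I\}$ is at most $2\tau E$. Let $G\subset I$ be the set of radii of the spheres on which the squared $H^1$-norm is at most $8E$. Then $G$ has measure at least $\tau/4$ in each half of $I$.

There is thus a radial Lipschitz function $\eta$ with values in $[0,1]$ that vanishes outside $A$, equals one on the middle sphere of $A$, and satisfies $|\nabla\eta|\le4\tau^{-1}\mathbb 1_{\{|\mathbf x|\in G\}}$. Let $W=(w-1/4)_+$ and $y=\eta W$. By (4.1), the set $Z=\{|\mathbf x|\in G,\ W>0\}$ has volume at most $Ce^{-1/(CE)}$.

For $k\ge0$ and $\psi=(y-k)_+$ we have
$$a_0(y,\psi)=a_0(W,\eta\psi)+\int W\mathbf K\nabla\eta\cdot\nabla\psi+\int\psi\,(W\mathbf b-\mathbf K\nabla W)\cdot\nabla\eta .$$
Since $L_0W\le M$, the right-hand side is at most $\int f_1\psi+\int f_2|\nabla\psi|$, where
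$$f_1=M\mathbb 1_A+\frac{4\Lambda}\tau(W+|\nabla W|)\mathbb 1_Z,\qquad f_2=\frac{4\Lambda}{\tau}W\mathbb 1_Z.$$
From (3.1), the Hölder inequality, and the embedding $H^1\subset L^6$ we obtain
$$\|\nabla\psi\|\le C\big(\|f_1\|_{L^{12/7}}+\|f_2\|_{L^4}\big)|\{y>k\}|^{1/4}\le C\Big(M\tau^{7/12}+\frac\Lambda\tau|Z|^{1/12}\Big)|\{y>k\}|^{1/4}.$$
Lemma 1 with $\theta=1/4$ yields
$$y\le CC_1^{-7/12}+CC_1\Lambda M^2(\Lambda M)^{-1/(C\delta_0)}.$$
Choosing first $C_1$ large and then $\delta_0$ small, we get $y\le1/4$. Hence $w\le1/2$ on the middle sphere. ■

Applying Lemma 3 with $M=e$ to a multiple of $w$, and then the maximum principle, we find in three dimensions
$$\sup_{B'}w\le C\sqrt{\log\Lambda}\,\|w\|_{H^1(B)}\qquad\text{for continuous }w\ge0\text{ with }L_0w\le0.\tag{4.2}$$

For $1\le t\le\log M$, define $\omega_t=\log M$ if $d=2$, and $\omega_t=\log\Lambda+\sqrt M/t$ if $d=3$. The quantity in (1.1) is $\omega=\omega_{\log M}$.

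**Lemma 4.** *Let $v\in H^1(B)$ have mean $m$, with $Lv\in L^2(B)$. For every $\mathbf x\in B'$ and $1\le t\le\log M$,*
$$|m|\le2e^t|v(\mathbf x)|+C\sqrt{\omega_t}\,\|\nabla v\|+C(e^t+\sqrt{\omega_t})\|Lv\|.\tag{4.3}$$

*Proof.* We claim that, for an absolute constant $\delta_1>0$, every solution of $L\phi=0$ in $B$ with mean one and $\|\nabla\phi\|^2\le\delta_1/\omega_t$ satisfies $\phi\ge e^{-t}/2$ on $B'$.

The function $w=(1-\phi)_+$ satisfies $L_0w\le c\phi\,\mathbb 1_{\{\phi<1\}}\le M$ and $\|w\|^2_{H^1}\le C\delta_1/\omega_t$. If $d=3$, then $\log(\Lambda M)\le C\omega_t$. For small $\delta_1$, Lemma 3 therefore gives $\phi\ge1/2$ on the boundary of a ball $B_R\supset B'$. By the maximum principle, $\phi\ge0$ in $B_R$.

For $\delta>0$ let $y=(-\log(2\phi+2\delta))_+\in H_0^1(B_R)$. Given $k\ge0$, test the equation in $B_R$ with $\psi=((\phi+\delta)^{-1}-2e^k)_+$. The transport term equals $-\int\mathbf b\cdot\nabla\Phi\le0$, where $\Phi=\int_{\phi+\delta}^\infty(s^{-1}-2e^k)_+\,ds$. Consequently
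$$\int_{\{y>k\}}|\nabla y|^2\le\int c\phi\psi\le M|\{y>k\}|.$$
Lemma 1 with $\theta=1/2$ gives $y\le C\sqrt M\,|\{\phi<1/2\}|^{1/d}$.

If $d=3$, the Sobolev inequality gives $|\{\phi<1/2\}|\le C\|\nabla\phi\|^6$, so that $y\le C\delta_1t$. If $d=2$, (4.1) gives $y\le CM^{1/2-1/(C\delta_1)}$. In both cases $y\le t$ for small $\delta_1$. Letting $\delta\to0$ proves the claim.

By homogeneity, the claim implies (4.3) when $Lv=0$. In general, subtract from $v$ the solution $z\in H_0^1(B)$ of $Lz=Lv$. By Lemma 2 it satisfies $\|z\|_{L^\infty}+\|\nabla z\|\le C\|Lv\|$. ■

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathcal E(L)\le C\min\{1,H^2\omega\}.\tag{4.4}$$
*Moreover, for every $\lambda\ge H^4\omega_1^2$,*
$$\mathbb E\|\hat f-f_0\|^2\le C\Big(\lambda\|g_0\|^2+\frac{\sigma^2}{n\lambda^{d/4}}\Big).\tag{4.5}$$
*The constants depend only on $\Omega$ and $\kappa$.*

*Proof.* Work in units of $H/\kappa$, and extend $v\in V_0$ by zero. Let $m_i$ be its mean on $B(\mathbf p_i,1)$. The balls $B_i=B(\mathbf p_i,\kappa^2)$ cover $\Omega$ with bounded overlap, and the Poincaré inequality gives
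$$\|v\|^2_{L^2(B_i)}\le C\big(m_i^2+\|\nabla v\|^2_{L^2(B_i)}\big).$$
Summing, and using (4.3) and (3.2), we get
$$\|v\|^2\le C\Big(e^{2t}\sum_iv(\mathbf p_i)^2+\omega_t\|v\|\|Lv\|+(e^{2t}+\omega_t)\|Lv\|^2\Big).$$
By the Young inequality, in the original units,
$$\|v\|\le C\big(e^t\|v\|_n+H^2(\omega_t+e^t)\|Lv\|\big).\tag{4.6}$$
Take $t=1$ if $d=2$, and $t=\max\{1,\frac14\log M\}$ if $d=3$. Then $\omega_t+e^t\le C\omega$, so $\mathcal E(L)\le CH^2\omega$. The bound $\mathcal E(L)\le C$ follows from (3.2) and the Poincaré inequality.

If $\lambda\ge H^4\omega_1^2$, then (4.6) with $t=1$ gives $\|v\|\le C\|v\|_J$. The bias term in (4.5) now follows from (3.3). By (3.2) we also have $\|v\|_{L^\infty}\le C\lambda^{-d/8}\|v\|_J$. Hence the Riesz representer $k_i$ of the evaluation at $\mathbf p_i$ satisfies $\|k_i\|_J^2\le C\lambda^{-d/4}$. Since $\hat f-\mathbb E[\hat f]=n^{-1}\sum_i\epsilon_ik_i$ by (3.5),
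$$\mathbb E\|\hat f-\mathbb E[\hat f]\|^2\le\frac{C\sigma^2}{n^2}\sum_i\|k_i\|_J^2\le\frac{C\sigma^2}{n\lambda^{d/4}}.\qquad\blacksquare$$

For $\|g_0\|\le1$, the best choice of $\lambda$ in (4.5) gives
$$\mathbb E\|\hat f-f_0\|^2\le C\big((\sigma^2/n)^{4/(4+d)}+H^4\omega_1^2\big).\tag{4.7}$$
The first term is the classical optimal rate for twice differentiable fields [16]. If $d=2$ and $c=0$, we may take $M=e$, and then (4.7) does not involve the parameters at all.

## 5. Lower bounds for the bias

Let $Q\subset\mathbb R^3$ be an open cube and $P$ a locally finite set. A *network* for $(P,Q)$ is a compact set $\Gamma\subset\bar Q$ in which every point of $P\cap Q$ belongs to a connected subset meeting $\partial Q$. The *Steiner length* $S(P,Q)$ is the infimum of the length $\mathcal H^1(\Gamma)$ over all networks.

It is enough to consider unions of at most $2\,\#(P\cap Q)$ segments. Indeed, a continuum of finite length is arcwise connected [9, Lemma 3.12]. We can thus attach the points one at a time, by arcs that stop on $\partial Q$ or on an earlier arc, and then straighten the arcs between nodes.

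The next lemma builds a medium from a network. Lengths are in arbitrary units, and $P$ is the set of locations.

**Lemma 5.** *Let $d=3$ and $T=\log\Lambda$. For all $\vartheta,\delta>0$ there is $C_0=C_0(\vartheta,\delta)$ with the following property. Let $Q\subset\Omega$ be an open cube of side $\ell$, with $C_0\sqrt T\le\ell\le T$. Suppose that $\#(P\cap Q)\le\vartheta\ell^3$ and $S(P,Q)\le s\ell^3$, where $s\le\vartheta$. Then there are a scalar $K$ with values in $\{1,\Lambda\}$ and, for $L=-\operatorname{div}(K\nabla\,\cdot)$, a nonzero $v\in V_0$ that vanishes within distance $T^{-10}$ of $P$ and satisfies*
$$\|Lv\|\le\frac{4\pi s+\delta}{T}\|v\|.$$

*Proof.* Since $T\ge C_0^2$, we may assume that $T$ is large, and in particular that $\#(P\cap Q)\le T^4$. Put
$$r=T^{-10},\qquad\rho=\Lambda^{-1/2}e^{\sqrt T}.$$
Choose a network $\Gamma$ of length at most $s\ell^3+1$ made of at most $2T^4$ segments. All cubes below have faces parallel to those of $Q$.

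*Step 1: the medium.* By the pigeonhole principle, there is a concentric open cube $Q_*\subset Q$ whose boundary lies within distance one of $\partial Q$ and at distance at least $T^{-4}/4$ from $P\cup\partial Q$.

Surround each point of $P\cap Q_*$ by a closed cube of half-side $3r$. Whenever two cubes meet, replace them with a cube that contains both and whose half-side is the sum of theirs. We end with disjoint cubes $Q_1,\dots,Q_m$ whose half-sides add up to at most $3T^{-6}$. They lie in $Q_*$, at distance greater than $r$ from $\partial Q_*$.

Let $\Sigma_j$ be the inner boundary layer of $Q_j$ of thickness $r$, and call the remaining closed cube a *cavity*. Let $\Sigma_0$ be the inner boundary layer of $Q_*$ of the same thickness. Let $U$ be $Q_*$ with the cavities removed. It is a connected Lipschitz domain at distance at least $2r$ from $P$. We set $K=\Lambda$ on
$$D=U\cap\big(\Sigma_0\cup\dots\cup\Sigma_m\cup\{\operatorname{dist}(\cdot,\Gamma)<\rho\}\big),$$
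and $K=1$ elsewhere.

*Step 2: an eigenfunction.* Let $\mu$ be the first positive Neumann eigenvalue of $L$ in $U$. Let $\phi$ be a corresponding eigenfunction, with $\int_U\phi=0$ and $\int_U\phi^2=1$. We estimate $\mu$ by means of a test function that vanishes on $D$.

For each segment of $\Gamma$, consider $\log(\operatorname{dist}/\rho)/\log(r/\rho)$, truncated to $[0,1]$, where $\operatorname{dist}$ is the distance from the segment. If the segment has length $l$, the Dirichlet integral of this function is at most $2\pi l/\log(r/\rho)+Cr$. For each $Q_j$, take a function with values in $[0,1]$ that vanishes on $Q_j$, equals one outside the doubled cube, and has Dirichlet integral at most $C\operatorname{diam}Q_j$.

Let $\xi$ be the minimum of all these functions. Since $\log(r/\rho)=(1/2-o(1))T$ as $T\to\infty$,
$$\|\nabla\xi\|^2\le(4\pi s+o(1))\ell^3/T,\qquad|\{\xi<1\}|\le1.$$

Cut $Q$ into two equal boxes. Choose $\theta$ equal to $1$ on the first and to $-1$ on the second, except within distance $2\sqrt T$ of their boundaries. We require $|\theta|\le1$, $|\nabla\theta|\le T^{-1/2}$, and $\theta=0$ within distance $2$ of $\partial Q$. The function $w=\operatorname{sign}(\theta)\min\{|\theta|,\xi\}$ vanishes on $D$. It takes each of the values $\pm1$ on a subset of $U$ of volume at least $\ell^3/2-C\ell^2\sqrt T$. Therefore, for $C_0$ large,
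$$\mu\le\frac{\int_U|\nabla w|^2}{\min_{k\in\mathbb R}\int_U(w-k)^2}\le\frac1T\,\frac{4\pi s+o(1)+C\sqrt T/\ell}{1-C\sqrt T/\ell}\le\frac{4\pi s+\delta/2}T.\tag{5.1}$$
In particular $\mu\le1$, and so $\|\nabla\phi\|_{L^2(D)}\le\Lambda^{-1/2}$.

*Step 3: all the shells have almost the same potential.* Each $\Sigma_j$ has thickness $r$ and side at most $T$, so its Poincaré constant is at most $T^C$. By reflection and cutoff, a function in $H^1(\Sigma_j)$ extends to the adjacent component of $\mathbb R^3\setminus U$, with support within distance $r$ of $U$. This extension operator also has norm at most $T^C$.

Let $m_j$ be the mean of $\phi$ on $\Sigma_j$. Extend $\phi-m_j$ across each shell and add $m_j$ back. This gives an extension $\tilde\phi$ of $\phi$ to $\mathbb R^3$ with
$$\|\nabla\tilde\phi\|_{L^2(D\cup(\mathbb R^3\setminus U))}\le T^C\Lambda^{-1/2}.$$

Consider the average of $\tilde\phi$ over $B(\mathbf x,\rho)$ as $\mathbf x$ moves along $\Gamma$ from a location in the $j$th cavity to $\partial Q$. It starts at $m_j$ and ends at $m_0$. Along a segment with $\rho$-neighborhood $N$, it changes by at most
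$$C\rho^{-2}\int_N|\nabla\tilde\phi|\le C\sqrt T\rho^{-1}\|\nabla\tilde\phi\|_{L^2(N)}.$$
Since $N\subset D\cup(\mathbb R^3\setminus U)$, summing over the segments gives
$$|m_j-m_0|\le T^C\rho^{-1}\Lambda^{-1/2}=T^Ce^{-\sqrt T}.$$
We now apply the extension operators to $\phi-m_0$. We obtain $F\in H_0^1(\Omega)$ with $F=\phi-m_0$ on $U$ and $\|F\|_{H^1(\Omega\setminus\bar U)}\le T^Ce^{-\sqrt T}$.

*Step 4: the hidden field.* Let $z\in H_0^1(\Omega)$ solve
$$a(z,\psi)+\int_\Omega z\psi=\int_{\Omega\setminus U}\nabla F\cdot\nabla\psi\qquad\forall\psi\in H^1_0(\Omega).$$
Then $\|z\|_{H^1}\le T^Ce^{-\sqrt T}$ and $L(F-z)=\mu\phi\,\mathbb 1_U+z$.

Take a smooth $\chi$ with values in $[0,1]$, equal to one near $\bar U$ and to zero at distance at least $r$ from $U$, whose derivatives of order $k=1,2$ are bounded by $Cr^{-k}$. The function $v=\chi(F-z)$ vanishes within distance $r$ of $P$. Since $K=1$ where $\chi$ varies,
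$$Lv=\chi L(F-z)-2\nabla\chi\cdot\nabla(F-z)-(F-z)\Delta\chi.$$
Thus $\|Lv\|\le\mu+T^Ce^{-\sqrt T}$. Because $\phi$ has zero mean,
$$\|v\|\ge\|\phi-m_0\|_{L^2(U)}-\|z\|\ge1-T^Ce^{-\sqrt T}.$$
Together with (5.1), these bounds prove the lemma. ■

**Theorem 3.** *For every set of $n$ locations in $\Omega$ and all $\Lambda,M\ge e$,*
$$\sup_{L\in\mathcal L(\Lambda,M)}\mathcal E(L)\ge C^{-1}\min\{1,H^2\omega\},$$
*with $C$ depending only on $\Omega$. The bound is achieved with isotropic diffusion and $\mathbf b=\mathbf 0$.*

*Proof.* Fix a cube $Q_0\subset\Omega$ of side $\ell_0$. Divide it into $(\lfloor H^{-1}\rfloor+1)^d>n$ equal cubes. One of them has no location in its interior, and a bump function supported in its central half gives
$$\mathcal E(-\Delta)\ge C^{-1}H^2.\tag{5.2}$$

It suffices to prove the theorem with $\omega$ replaced by each of its summands $X$. Let $C_1$ be a large constant depending on $\Omega$. If $\min\{X,H^{-2}/C_1\}\le C_1$, then (5.2) is enough. Otherwise, since the classes are nested, we can decrease $\Lambda$ or $M$ and assume that
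$$C_1\le X\le H^{-2}/C_1.$$
We work in units of $H$. Then $Q_0$ has side $N=\ell_0/H$, we have $n=(N/\ell_0)^d$, and we must find $L$ with $\mathcal E(L)\ge X/C$.

*Diffusion.* Let $d=3$ and $X=T=\log\Lambda$. Take $C_0$ from Lemma 5 with $s=\vartheta=4+\ell_0^{-3}$ and $\delta=1$. For $C_1$ large, we can divide $Q_0$ into equal cubes whose side satisfies $C_0\sqrt T\le\ell\le2C_0\sqrt T\le T$. One of these open cubes, $Q$, contains at most $\ell_0^{-3}\ell^3$ locations.

Cross $Q$ with $\lceil\ell\rceil^2$ parallel segments arranged on a square grid, and join each location to the nearest one. This network has length at most $\vartheta\ell^3$. Lemma 5 gives $\mathcal E(L)\ge T/C$.

*Reaction.* Let $X=\log M$ if $d=2$, and $X=\sqrt M/\log M$ if $d=3$. Put $\rho=4\log M/\sqrt M$ and $D_k=\bigcup_iB(\mathbf p_i,k\rho)$. Let $L=-\Delta+M\mathbb 1_{D_3}$, and let $(\mu,\phi)$ be its first Dirichlet eigenpair in $\Omega$, with $\|\phi\|=1$.

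Let $\xi_i$ vanish on $B(\mathbf p_i,3\rho)$, equal one outside $B(\mathbf p_i,\sqrt\rho)$, and be harmonic in between. Its Dirichlet integral is at most $C/X$. Take the minimum of the $\xi_i$ and of a standard cutoff for $Q_0$. This function vanishes on $D_3$ and has squared norm at least $N^d/C$. Hence
$$\mu\le C(N^{-2}+X^{-1})\le C/X\le1.$$

Next let $y=\frac12\sqrt M\operatorname{dist}(\cdot,\mathbb R^d\setminus D_3)$. Testing the eigenvalue equation with $e^{2y}\phi$ gives
$$\|\nabla(e^y\phi)\|^2+\int_\Omega(c-\mu-|\nabla y|^2)e^{2y}\phi^2=0.$$
The factor in parentheses is at least $M/2$ on $D_3$. Outside $D_3$ it equals $-\mu$, and there $y=0$. Therefore
$$\|\nabla(e^y\phi)\|^2+\frac M2\int_{D_3\cap\Omega}e^{2y}\phi^2\le1.$$
Since $e^y\ge M^2$ on $D_2$, we get $\|\phi\|_{H^1(D_2\cap\Omega)}\le CM^{-2}$.

Multiply $\phi$ by a smooth cutoff that vanishes on $D_1$, equals one outside $D_2$, and has derivatives of order $k=1,2$ bounded by $C\rho^{-k}$. The product $v$ satisfies $\|v\|\ge1/2$ and $\|Lv\|\le\mu+C\rho^{-2}M^{-2}\le C/X$. ■

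*Remark 1.* The discontinuities play no role in these examples. Approximate the parameters almost everywhere by smooth ones with the same bounds, keeping $K=1$ near the locations. The solutions $v_j\in H^1_0(\Omega)$ of $L_jv_j=Lv$ converge to $v$ in $H^1$. Let $\chi$ be a fixed cutoff that vanishes at the locations and differs from one only in a small neighborhood of them, where $v=0$. Then $\chi v_j\to v$ and $L_j(\chi v_j)\to Lv$ in $L^2$. Thus Theorem 3 also holds for the smooth parameters considered in [2].

*Remark 2.* Let $d=3$ and $c=0$, let $\sigma$ be fixed, and let the locations satisfy Assumption 2 with a fixed $\kappa$. Consider the mean square error, uniformly over the operators and over $\|g_0\|\le1$. By (3.4), (4.7), and Theorem 3, it can be made to vanish if and only if $\log\Lambda=o(n^{2/3})$. It can be made $O(n^{-4/7})$ if and only if $\log\Lambda=O(n^{8/21})$. In the plane no condition on $\Lambda$ is needed.

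## 6. Exact constant for high contrast diffusion

In this section $d=3$, $\mathbf b=\mathbf 0$, and $c=0$. We prove that the construction of Lemma 5 is asymptotically optimal. Two classical results are needed.

The first is the isoperimetric inequality for plane condensers [14]. If $y\in H^1(\mathbb R^2)$ has compact support and $k>0$, then
$$|\{y\ge k\}|\le|\{y>0\}|\exp(-4\pi k^2/\|\nabla y\|^2).\tag{6.1}$$

The second is the Vitali covering theorem [9, Theorem 1.10]. Let $\Gamma$ be a compact set with $\mathcal H^1(\Gamma)<\infty$. Consider a family of closed sets such that every point of $\Gamma$ lies in members of arbitrarily small positive diameter. Then, for every $\delta>0$, the family contains countably many disjoint sets $X_i$ with $\mathcal H^1(\Gamma)\le\sum_i\operatorname{diam}X_i+\delta$.

**Lemma 6.** *Let $Q$ be an open cube and $P\subset Q$ a finite set. Let $T_j=\log\Lambda_j\to\infty$, and let $\mathbf K_j$ be symmetric and measurable with $\mathbf I\le\mathbf K_j\le\Lambda_j\mathbf I$. Suppose that $w_j\in H^1(Q)$ has zero mean, that $\operatorname{div}(\mathbf K_j\nabla w_j)=0$, and that $w_j(\mathbf p)\to1$ for every $\mathbf p\in P$. Then*
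$$\liminf_{j\to\infty}T_j\|\nabla w_j\|^2\ge4\pi S(P,Q).$$

*Proof.* We omit the index $j$ where possible. Passing to a subsequence, we may assume that $T\|\nabla w\|^2$ has a finite limit, so that $\|w\|_{H^1}\le CT^{-1/2}$.

Fix a closed concentric cube $Q'\subset Q$ with $P$ in its interior. Fix also levels $0<k<k_1<k_2<1$ and a number $0<\alpha<4\pi k^2$. In this proof the constants may depend on these choices and on the limit above. Applying (4.2) to $w_+$ on balls of a fixed radius gives $w\le C$ on $Q'$.

*Step 1: an exceptional set of small volume.* Let $\tilde w$ be obtained by deleting from the cosine series of $w$ the modes $\mathbf m\in\mathbb N_0^3$ with $|\mathbf m|\le\sqrt T$. Then
$$\|w-\tilde w\|_{L^\infty}\le CT^{1/4}\|\nabla w\|\to0,\qquad T\|\tilde w\|^2\le C\|\nabla w\|^2\to0,\qquad\|\nabla\tilde w\|\le\|\nabla w\|.$$
Along a subsequence, $T|\nabla\tilde w|^2\,d\mathbf x$ converges weakly to a measure $\nu$ on $Q$, with $\nu(Q)\le\lim T\|\nabla w\|^2$. Moreover,
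$$T\|\nabla(\zeta\tilde w)\|^2\to\int\zeta^2d\nu\qquad\forall\zeta\in C_c^\infty(Q).\tag{6.2}$$

Choose a countable dense set of unit vectors $\boldsymbol\xi$. Choose also a countable family of smooth cutoffs $0\le\zeta\le1$ such that, for every compact subset of $Q$ and every neighborhood of it, some $\zeta$ equals one near the subset and is supported in the neighborhood. Enumerate the pairs $(\zeta,\boldsymbol\xi)$.

For a given pair, call the plane $\{\mathbf x\cdot\boldsymbol\xi=t\}$ *cheap* if
$$T\int_{\{\mathbf x\cdot\boldsymbol\xi=t\}}|\nabla(\zeta\tilde w)|^2\le\alpha.$$
We exclude the null set of values of $t$ for which the restriction of $\zeta\tilde w$ is not an $H^1$ function with the corresponding tangential gradient. By (6.1) and the Fubini theorem, the points of cheap planes at which $\zeta\tilde w\ge k$ fill a volume of at most $C\Lambda^{-1-\beta}$. Here $\beta=4\pi k^2/\alpha-1>0$, and $C$ does not depend on the pair. Let $N$ be the union of these Borel sets over the first $\lfloor T\rfloor$ pairs. Then
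$$|N|\le CT\Lambda^{-1-\beta}.\tag{6.3}$$

*Step 2: paths that almost avoid $N$.* Let $\mathbf p\in P$, $\tau=1/T$, and $O=\{w>k_1\}$. We claim that, for large $j$, there is a polygonal path $\Gamma_{\mathbf p,j}$ in $O\cap Q'$, from $B(\mathbf p,\tau)$ to $\partial Q'$, whose length inside $N$ is at most $\tau$.

For $\mathbf x\in O$, let $\varrho(\mathbf x)$ be the infimum of $\int\mathbb 1_N\,ds$ over polygonal paths in $O$ from $B(\mathbf p,\tau)$ to $\mathbf x$. Set $\varrho(\mathbf x)=\infty$ if there is no such path. The function $\eta=(1-\varrho/\tau)_+$ satisfies
$$|\eta(\mathbf x)-\eta(\mathbf y)|\le\tau^{-1}\mathcal H^1([\mathbf x,\mathbf y]\cap N)\qquad\text{whenever }[\mathbf x,\mathbf y]\subset O.$$
Hence it is locally Lipschitz in $O$. By Lebesgue differentiation on lines, $|\nabla\eta|\le\tau^{-1}\mathbb 1_N$ almost everywhere.

If the claim fails, then $\eta=0$ on $O\setminus Q'$. Let $W=(w-k_2)_+$. The function $\eta^2W$, extended by zero, is supported in the compact subset $Q'\cap\{w\ge k_2\}$ of $O$, so it is an admissible test function. Using (6.3), we obtain
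$$\|\nabla(\eta W)\|^2\le\int\mathbf K\nabla(\eta W)\cdot\nabla(\eta W)=\int W^2\,\mathbf K\nabla\eta\cdot\nabla\eta\le CT^3\Lambda^{-\beta}.$$
On $B(\mathbf p,\tau)$ we have $\eta W=W$, and $W$ is a subsolution. The rescaled form of (4.2) gives
$$W(\mathbf p)\le C\sqrt T\,\tau^{-3/2}\|\eta W\|_{H^1(Q)}\le CT^{7/2}\Lambda^{-\beta/2}.$$
For large $j$ this contradicts $W(\mathbf p)\to1-k_2$, and the claim follows.

*Step 3: the limit network.* By the Blaschke selection theorem, along a subsequence each $\Gamma_{\mathbf p,j}$ converges in the Hausdorff distance to a continuum $\Gamma_{\mathbf p}$ joining $\mathbf p$ to $\partial Q'$. Let $\Gamma=\bigcup_{\mathbf p}\Gamma_{\mathbf p}$.

Fix $\mathbf x\in\Gamma_{\mathbf p}$ and $0<\delta<\operatorname{diam}\Gamma_{\mathbf p}$. Choose subpaths $X_j$ of $\Gamma_{\mathbf p,j}$ that have diameter $\delta$ and contain points converging to $\mathbf x$. A subsequence converges to a continuum $X\subset\Gamma$ of diameter $\delta$ that contains $\mathbf x$.

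Take a pair $(\zeta,\boldsymbol\xi)$ with $\zeta=1$ near $X$. For large $j$ in this subsequence we have $\zeta\tilde w\ge k$ on $X_j$, so a cheap plane can meet $X_j$ only inside $N$. By Step 2, the cheap planes account for measure at most $\tau$ in the interval $\{\mathbf y\cdot\boldsymbol\xi:\mathbf y\in X_j\}$. Integrating over the other planes and using (6.2), we get
$$\int\zeta^2d\nu\ge\alpha\operatorname{diam}\{\mathbf y\cdot\boldsymbol\xi:\mathbf y\in X\}.$$
Optimizing over $\boldsymbol\xi$ and shrinking the support of $\zeta$ to $X$ gives
$$\nu(X)\ge\alpha\operatorname{diam}X.\tag{6.4}$$

In particular $\nu(\bar B(\mathbf x,\delta))\ge\alpha\delta$ for all $\mathbf x\in\Gamma$ and all small $\delta$. Thus $\Gamma$ can be covered by $C/\delta$ balls of radius $3\delta$, and $\mathcal H^1(\Gamma)<\infty$. The Vitali theorem, applied to the sets $X$ in (6.4), now yields $\alpha\mathcal H^1(\Gamma)\le\nu(Q)$.

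Adding one segment from each $\Gamma_{\mathbf p}$ to $\partial Q$ produces a network, and so
$$S(P,Q)\le\nu(Q)/\alpha+\#P\,\operatorname{dist}(Q',\partial Q).$$
We conclude by letting $Q'$ increase to $Q$, $k\to1$, and $\alpha\to4\pi$. ■

Let $\mathcal Z\subset\mathbb R^3$ be a nonempty, locally finite set that is invariant under integer translations. Its *Steiner density* is
$$s(\mathcal Z)=\sup_{R\in\mathbb N}\frac{S(\mathcal Z,(0,R)^3)}{R^3}.$$
This number is positive, and the grid network in the proof of Theorem 3 shows that it is finite. Since $S$ is superadditive over disjoint cubes, the supremum is also the limit as $R\to\infty$.

**Theorem 4.** *Let the locations be the points of $H_0\mathcal Z\cap\Omega$. If $\Lambda\to\infty$ and $H_0^2\log\Lambda\to0$, then*
$$\sup_{\mathbf I\le\mathbf K\le\Lambda\mathbf I}\mathcal E\big(-\operatorname{div}(\mathbf K\nabla\,\cdot)\big)=(1+o(1))\,\frac{H_0^2\log\Lambda}{4\pi\,s(\mathcal Z)}.$$
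*The supremum is over symmetric measurable tensors. The same formula holds if it is restricted to scalar coefficients with values in $\{1,\Lambda\}$.*

*Proof.* We work in units of $H_0$, with $T=\log\Lambda$. Since $H_0\sqrt T\to0$, the rescaled domain contains cubes with integer vertices and side $\ell\le T$ such that $\ell/\sqrt T\to\infty$. Lemma 5, with $s=s(\mathcal Z)$ and arbitrary $\delta$, gives the lower bound.

For the upper bound, let $0<\alpha<4\pi s(\mathcal Z)$. Choose an integer $R$ such that $Q=(0,R)^3$ satisfies $\alpha R^3<4\pi S(\mathcal Z,Q)$. We claim that, for large $\Lambda$ and all admissible $\mathbf K$,
$$\alpha\|v\|_{L^2(Q)}^2\le T\|\nabla v\|_{L^2(Q)}^2+T^{3/2}\|Lv\|_{L^2(Q)}^2\tag{6.5}$$
whenever $v\in H^1(Q)$, $Lv\in L^2(Q)$, and $v=0$ on $\mathcal Z\cap Q$.

Otherwise there are counterexamples $v_j$ with $T_j\to\infty$ and $\|v_j\|^2=R^3$. Let $z_j\in H_0^1(Q)$ solve $L_jz_j=L_jv_j$. By Lemma 2,
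$$\|z_j\|_{L^\infty}+\|\nabla z_j\|\le CT_j^{-3/4}.$$
Since $\|\nabla v_j\|\to0$, the mean $m_j$ of $v_j-z_j$ satisfies $|m_j|\to1$. The functions $w_j=1-(v_j-z_j)/m_j$ then satisfy the hypotheses of Lemma 6, while $\limsup T_j\|\nabla w_j\|^2\le\alpha R^3$. This contradiction proves (6.5).

Now let $v$ be admissible in (2.1), extend it by zero, and tile the space with the translates of $Q$ by $R\mathbb Z^3$. On the tiles contained in the domain we use (6.5). For any other tile, $v$ vanishes on a fixed fraction of the tripled tile, because $\Omega$ is Lipschitz. By the Poincaré inequality these tiles contribute at most $CR^2\|\nabla v\|^2$ to $\|v\|^2$. Summing and using (3.2), we find
$$\alpha\|v\|^2\le(T+C\alpha R^2)\|v\|+T^{3/2}.$$
Hence $\|v\|\le(1+o(1))T/\alpha$. Letting $\alpha\to4\pi s(\mathcal Z)$ completes the proof. ■

## 7. Field estimator for areal data

Suppose that the observations are noisy means of $f_0$ over subdomains $D_1,\dots,D_n$ of equal positive measure, and let $\mathbf p_i\in\Omega$ be reference points for them. The areal functional of [2, section 7] is then, up to a constant factor and a rescaling of $\lambda$, the functional $J$ with point values replaced by means. We modify $\|\cdot\|_n$ and $\mathcal E(L)$ in the same way.

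**Theorem 5.** *If $D_i\subset B(\mathbf p_i,H/(2\kappa))$ for all $i$, then Theorems 1 and 2 hold for areal data, under the same assumptions and with constants independent of the subdomains. Theorem 3 holds for areal data if each $D_i$ lies within distance $C^{-1}H\min\{(\log\Lambda)^{-10},M^{-1/2}\}$ of $\mathbf p_i$, for a suitable $C$ depending on $\Omega$.*

*Proof.* The mean of a continuous function over $D_i$ is its value at some point of $B(\mathbf p_i,H/(2\kappa))$, and Lemma 4 applies at that point. Means are also bounded by the $L^\infty$-norm. The proofs of Theorems 1 and 2 are otherwise unchanged. Under the second condition, all the fields built in the proof of Theorem 3 vanish on the subdomains. ■

Some smallness condition is necessary in the second statement. If $D_i\subset B(\mathbf p_i,H/(2\kappa))$ has measure comparable to $H^d$, the ordinary Poincaré inequality replaces Lemma 4 and gives $\mathcal E(L)\le CH^2$, as in [7].

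## 8. Conclusion and future work

SR-PDE is well-posed for the measurable parameters of Assumption 1. For quasi-uniform locations in the plane and in the absence of reaction, the bias estimate of [2] leads to an $L^2$ error bound of the classical order that is uniform in the operator. In three dimensions, or with unbounded reaction, no estimator admits such a bound. The loss in the minimax bias is given exactly by (1.1), and for periodic locations and high contrast diffusion its leading constant is set by a Steiner problem.

Several questions are not settled here. When the reaction dominates in three dimensions, the bound (4.7) for noisy data involves $\omega_1$, which can exceed $\omega$ by a factor $\log M$. Our examples have no transport, so we have not shown that transport alone produces the logarithmic loss. The least favorable operators depend on the locations, so the lower bounds do not apply to locations drawn at random, or optimized, after the operator is fixed. Finally, the upper bounds concern the infinite dimensional estimator, and it remains to be determined which finite element spaces preserve them uniformly in the parameters.

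## References

[1] E. Arnone, A. Kneip, F. Nobile, and L. M. Sangalli, *Some first results on the consistency of spatial regression with partial differential equation regularization*, Statist. Sinica, 32 (2022), pp. 209–238.

[2] L. Azzimonti, F. Nobile, L. M. Sangalli, and P. Secchi, *Mixed finite elements for spatial regression with PDE penalization*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 305–335.

[3] L. Azzimonti, L. M. Sangalli, P. Secchi, M. Domanin, and F. Nobile, *Blood flow velocity field estimation via spatial regression with PDE penalization*, J. Amer. Statist. Assoc., 110 (2015), pp. 1057–1071.

[4] P. Bella and M. Schäffner, *Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations*, Comm. Pure Appl. Math., 74 (2021), pp. 453–477.

[5] P. Bella and M. Schäffner, *Lipschitz bounds for integral functionals with (p,q)-growth conditions*, arXiv:2202.12999, 2022.

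[6] M. Bellieud and G. Bouchitté, *Homogenization of elliptic problems in a fiber reinforced structure. Non local effects*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 26 (1998), pp. 407–436.

[7] Y. Chen and T. Y. Hou, *Multiscale elliptic PDEs upscaling and function approximation via subsampled data*, arXiv:2010.04199, 2020.

[8] N. Doumèche, *Minimax rates for imperfect physics-informed regression*, arXiv:2610.29532, 2026.

[9] K. J. Falconer, *The Geometry of Fractal Sets*, Cambridge University Press, Cambridge, UK, 1985.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[11] O. A. Ladyzhenskaya and N. N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, New York, 1968.

[12] C. A. Micchelli and T. J. Rivlin, *A survey of optimal recovery*, in Optimal Estimation in Approximation Theory, Plenum, New York, 1977, pp. 1–54.

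[13] H. Owhadi, L. Zhang, and L. Berlyand, *Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization*, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 517–552.

[14] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Princeton University Press, Princeton, NJ, 1951.

[15] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., 18 (1975), pp. 27–59.

[16] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982), pp. 1040–1053.

[17] N. S. Trudinger, *On imbeddings into Orlicz spaces and some applications*, J. Math. Mech., 17 (1967), pp. 473–483.
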